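# HOW MANY NEIGHBORS BEAT THE TEACHER: THE SHARP THRESHOLD FOR MODEL-ALIGNED SPARSE SINKHORN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Aligned Sparse Sinkhorn (MASS) joins each of $N$ model samples to its $k$ nearest data points and reweights the edges. Its threshold theorem gives a sufficient condition on $k$ for the resulting target marginal to have smaller KL divergence than the model. We show that the hypothesis of that theorem cannot hold with the constants its proof provides, and we determine the true threshold $k_\star$ on a $d$-dimensional manifold, including the leading constant. Let $\rho_-$ be the smallest ratio of model density to data density. For $d\ge3$, $k_\star\sim\log N/(d\,I_d(\rho_-))$, where $I_d$ is the value of an explicit entropy minimization problem and $I_d(t)\to t$ as $d\to\infty$. For $d=2$, $k_\star\sim\frac{\pi}{8}\beta^2(1+1/\rho_-)(\log N)^{3/2}$, where $\beta$ is the constant of planar minimax matching. For $d=1$, $k_\star/\sqrt N$ converges in law to the positive part of a Gaussian. The model need not be close to the data. We also find the exact first-order improvement in KL well above the threshold.

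## 1 INTRODUCTION

MASS (Anonymous, 2026) uses a partially trained flow, the teacher, to propose $k$ data points for each noise sample. A semi-relaxed transport solver then distributes mass among the proposals. The plan has $kN$ entries, so one wants the smallest $k$ at which its target marginal is better than the teacher's output distribution.

The existing analysis bounds the best plan by the plan that weights all proposals equally. That plan reproduces the teacher's bias, and the resulting condition is never met (Section 3.1). An improvement has to come from moving mass away from overrepresented regions. Short edges make this gain small, so it competes with the imbalance caused by sampling noise. We resolve this competition in every dimension.

The paper makes three contributions.

- **The sharp threshold.** We prove matching upper and lower bounds on $k_\star$. For $d\ge2$ the leading constant depends on the teacher only through $\rho_-$, and not on its KL divergence.
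- **The exact gain.** Well above the threshold, the best plan improves KL by $(\Gamma+o(1))(k/N)^{1/d}$, where $\Gamma$ is a weighted total variation of the log density ratio.
- **A certificate for every teacher.** For $d\ge2$ we give a finite-sample bound of optimal order whose constants do not involve the teacher's divergence.

## 2 BACKGROUND

### 2.1 MASS and the Graph Defect

We work under the following assumption throughout.

**Assumption 2.1.** $\mathcal M$ is a smooth, compact, connected $d$-dimensional submanifold of Euclidean space, without boundary. The data law $p_1$ and the teacher law $\hat p_1\ne p_1$ have Lipschitz densities $f,\hat f$ on $\mathcal M$, with values in $[m,M]\subset(0,\infty)$.

This is the setting of Anonymous (2026, Assumption A.1), with connectedness made explicit. Connectedness is needed because short edges carry no mass between components.

Draw independent *queries* $\hat Y_1,\dots,\hat Y_N\sim\hat p_1$ and *targets* $Y_1,\dots,Y_N\sim p_1$. For $x\in\mathcal M$, let $\mathcal N(x)$ be the set of the $k$ targets nearest to $x$ in the ambient norm, with ties broken by index. The graph $G_k$ joins $\hat Y_i$ to $\mathcal N(\hat Y_i)$. Let $\mathcal F_k$ be the set of nonnegative matrices supported on $G_k$ with row sums $1/N$, and let $\mathbf b=\mathbf 1/N$. Define

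$$\epsilon_k=\min_{T\in\mathcal F_k}D_{\rm KL}(T^\top\mathbf 1\|\mathbf b),\qquad \Delta=D_{\rm KL}(\hat p_1\|p_1),\qquad k_\star=\min\{k:\epsilon_k<\Delta\}.$$

The *graph defect* $\epsilon_k$ is nonincreasing in $k$, and $\epsilon_N=0$. With marginal penalty $\tau$, entropic parameter $\eta$ and largest edge cost $\lambda_k$, the MASS marginal $\mathbf b^k$ satisfies

$$\epsilon_k\le D_{\rm KL}(\mathbf b^k\|\mathbf b)\le\epsilon_k+\frac{\lambda_k+\eta\log(Nk)}{\tau}.$$

The first inequality holds by definition, and the second is Theorem A.4 of Anonymous (2026). So for $k\ge k_\star$, MASS beats the teacher once $\tau$ is large. For $k<k_\star$, no choice of parameters does.

### 2.2 Minimax Matching

Let $W_\infty$ denote the least maximal displacement of a coupling. Put $\Lambda_N=(\log N)^{3/2}$ for $d=2$ and $\Lambda_N=\log N$ for $d\ge3$. We use three known results.

**(M1)** Let $d\ge2$ and $p>1$. Consider a density with values in $[m,M]$ on $\mathcal M$ or on the unit cube. With probability $1-O(N^{-p})$, some map transports it to its $N$-point empirical measure and moves points by at most $C(\Lambda_N/N)^{1/d}$. The constants depend only on the domain, $m$, $M$ and $p$ (García Trillos & Slepčev, 2015, Theorem 1.1; García Trillos et al., 2020, Theorem 2).

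For a function $u$ of integral zero, write
$$\|u\|_*=\sup\Big\{\int gu:\ g\text{ Lipschitz},\ \int|\nabla g|\le1\Big\}.$$
Let $\xi$ be planar white noise. There is a single constant $\beta\in(0,\infty)$ for which both of the following hold.

**(M2)** Average $\xi$ over the cells of a $J\times J$ grid on the unit square and subtract its mean. The resulting function $\xi_J$ satisfies $\mathbb E\|\xi_J\|_*\sim\beta(\log J)^{3/4}$ (Cheng et al., 2026b, Theorem 2 and Section 3.4). Their formulation uses sets and relative perimeter, which is equivalent by the coarea formula.

**(M3)** Maximize $\langle\xi,\operatorname{wind}(\gamma,\cdot)\rangle/\operatorname{Len}(\gamma)$ over closed polygonal curves $\gamma$ that lie in a disc of radius $L$ and have sides of length at least $1$. Here $\operatorname{wind}$ is the winding number. The maximum, divided by $(\log L)^{3/4}$, tends to $\beta$ in probability (Cheng et al., 2026a, Theorems 1 and 3 and equation (22)).

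## 3 THE SHARP THRESHOLD FOR MASS

Write $\rho=\hat f/f$, $\rho_-=\min\rho$, $h=\log\rho$ and $\phi(u)=u\log u-u+1$. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

### 3.1 Why Uniform Weights Are Not Enough

The main theorem of Anonymous (2026, Theorems 3.3 and A.12) assumes $\Delta-a_3\Delta^{1/(d+1)}>0$. Its proof takes $a_3=3C_3^2$, where $C_3$ satisfies $\|\rho-1\|_\infty\le C_3\Delta^{1/(2d+2)}$. Hence

$$a_3\Delta^{1/(d+1)}\ge3\|\rho-1\|_\infty^2\ge3\int(\rho-1)^2\,dp_1\ge3\Delta,$$

and the assumption fails for every teacher. The underlying reason is that equal edge weights give $Y_j$ a mass close to $\rho(Y_j)/N$, which is the bias one wants to remove.

### 3.2 Local Obstructions

In dimension $d\ge3$, the threshold is set by rare places where the graph forces some targets to receive too much or too little mass. The following definition describes them. The measure $\mu$ represents the rescaled queries and $\nu$ the rescaled targets, with $\nu$-mass one standing for $k$ targets.

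**Definition 3.1.** Let $\mu,\nu$ be measures on $\mathbb R^d$ with locally integrable densities equal to $1$ outside a bounded set. The pair is an *obstruction* if there are nonempty closed sets $A,E\subset\mathbb R^d$ such that

1. $\nu(B(x,|x-y|))\ge1$ for all $x\in A$ and $y\in E$; and
2. either $E^c$ is bounded and $\mu(A)\ge\nu(E^c)$ (*overload*), or $A^c$ is bounded and $\nu(E)\ge\mu(A^c)$ (*starvation*).

With $\mathcal H(\mu)=\int\phi(d\mu/dx)\,dx$, define for $t>0$
$$I_d(t)=\inf\{t\,\mathcal H(\mu)+\mathcal H(\nu):(\mu,\nu)\text{ is an obstruction}\}.$$

Condition 1 says that no query in $A$ reaches a target in $E$. In particular $A\cap E=\emptyset$.

The function $I_d$ is nondecreasing. Also $I_d(t)\le t$: take $E=\{0\}$, let $A^c$ be the centered open ball of volume one, let $\nu$ be Lebesgue measure, and let $\mu$ be its restriction to $A$.

### 3.3 Marginal Quality Analysis

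All proofs are in Appendix A. We start with a finite-sample certificate, which is a short consequence of (M1).

**Theorem 3.2.** *Let $d\ge2$ and $p>1$. There are $c,C>0$, depending only on $\mathcal M,m,M,p$, such that with probability at least $1-CN^{-p}$,*
$$\epsilon_k\le\big(1-c(k/N)^{1/d}\big)\Delta\qquad\text{for all }C\Lambda_N\le k\le N.$$

To state the exact gain, define
$$\Gamma=\int_{\mathcal M}\frac{\hat f\,|\nabla h|}{(\omega_df)^{1/d}},\qquad \sigma^2=\operatorname{Var}_{\hat p_1}(h)+\operatorname{Var}_{p_1}(\rho),$$
$$\Delta_N=\frac1N\sum_ih(\hat Y_i)+1-\frac1N\sum_j\rho(Y_j).$$
Both $\Gamma$ and $\sigma$ are positive, and $\sqrt N(\Delta_N-\Delta)$ converges in law to a centered Gaussian of variance $\sigma^2$.

**Theorem 3.3.** *Let $k=o(N)$. Assume $k/\Lambda_N\to\infty$ if $d\ge2$, and $k\ge N^{2/5}$ if $d=1$. Then*
$$\epsilon_k=\Delta_N-(\Gamma+o_P(1))(k/N)^{1/d}.$$
*For $d\ge2$, one may replace $\Delta_N$ by $\Delta$.*

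Our main result locates the threshold.

**Theorem 3.4 (sharp threshold).** *Under Assumption 2.1, the following hold as $N\to\infty$.*

*(i) If $d\ge3$, then $I_d(\rho_-)>0$ and*
$$\frac{k_\star}{\log N}\longrightarrow\frac1{d\,I_d(\rho_-)}\quad\text{in probability.}$$

*(ii) If $d=2$, then*
$$\frac{k_\star}{(\log N)^{3/2}}\longrightarrow\kappa:=\frac{\pi\beta^2}{8}\Big(1+\frac1{\rho_-}\Big)\quad\text{in probability.}$$

*(iii) If $d=1$, then $k_\star/\sqrt N$ converges in law to $(\sigma/\Gamma)\max(Z,0)$, where $Z$ is standard normal.*

**Proposition 3.5.** *For every $t>0$, $I_d(t)\to t$ as $d\to\infty$.*

**Remark 3.6 (Scope).** For large $d$, the constant in (i) is therefore close to $\max(f/\hat f)/d$ in ratio. The threshold is governed by the region that the teacher neglects most. The limit $N\to\infty$ is taken first, with the densities fixed, so this is not a numerical prediction for image datasets. We have no closed form for $\beta$, or for $I_d$ at finite $d$.

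## 4 RELATED WORK

**Certificates for MASS.** The graph defect and the threshold question are due to Anonymous (2026). We know of no other bound on $k_\star$.

**Minimax matching.** The rates in (M1) go back to Leighton & Shor (1989) and Shor & Yukich (1991). The planar constant was obtained in two recent preprints of Cheng et al. (2026a;b), who also treat two samples of equal size. These works concern samples from one law and require exact marginals. Here the laws differ, and one must weigh the cost of violating the marginals against a gain of order $(k/N)^{1/d}$. Our planar proofs rely on (M2) and (M3). Lemma A.3 and the coupling in Lemma A.4 adapt arguments of Cheng et al. (2026b).

**Random geometric graphs.** Balister et al. (2009) obtained a critical constant for connectivity of the planar $k$-NN graph by reducing to local events. We follow that broad strategy for Hall's condition. Ameen et al. (2026) study maximum matchings in bipartite geometric graphs of bounded mean degree.

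**Linearized transport.** Controlling a matching through the Poisson equation is an idea of Caracciolo et al. (2014) and Ambrosio et al. (2019). We combine it with the usual reduction to connected sets from contour arguments. Gradient norms similar to $\Gamma$ arise as first-order terms in Wasserstein-robust optimization (Bartl et al., 2021).

Table 1: Results on the threshold for $d\ge2$.

| Result | Condition on the teacher | Sufficient $k$ | Matching lower bound |
|---|---|---|---|
| Anonymous (2026) | $\Delta_\star=\Delta-a_3\Delta^{1/(d+1)}>0$ (never met) | order $\log N/\Delta_\star$ | no |
| Theorem 3.2, from (M1) | Assumption 2.1 | $C\Lambda_N$ | in order, by Theorem 3.4 |
| Theorem 3.4 | Assumption 2.1 | exact leading constant | yes |

## 5 CONCLUSION

Under Assumption 2.1, sparse reweighting improves on every teacher. For $d\ge2$, the number of neighbors required is determined to first order by $N$, $d$ and the smallest density ratio. Two problems remain open: solving the variational problem for $I_d$ at finite $d$, and finding the threshold when $d$ grows with $N$.

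## A THEORETICAL ANALYSIS OF THE SHARP THRESHOLD

### A.1 Setup and Notation

Put $r=(k/N)^{1/d}$ and $R(x)=r(\omega_df(x))^{-1/d}$. Balls and distances on $\mathcal M$ are geodesic unless stated otherwise. At distance $s$, ambient and geodesic distances differ by a factor $1+O(s^2)$.

We write $|S|$ for the volume of a region or the size of a finite set. "Whp" means with probability tending to one. Constants $c,C$ may change from line to line. The *load* of $Y_j$ under a plan $T$ is $u_j=N\sum_iT_{ij}$, so that $D_{\rm KL}(T^\top\mathbf 1\|\mathbf b)=\frac1N\sum_j\phi(u_j)$.

### A.2 Graph Defect: Basic Bounds

**Lemma A.1.** *Every $T\in\mathcal F_k$ satisfies $D_{\rm KL}(T^\top\mathbf 1\|\mathbf b)=\Delta_N+\mathcal B(T)+\mathcal D(T)$, where*
$$\mathcal B(T)=\frac1N\sum_j\rho(Y_j)\,\phi\Big(\frac{u_j}{\rho(Y_j)}\Big),\qquad\mathcal D(T)=\sum_{i,j}T_{ij}\big(h(Y_j)-h(\hat Y_i)\big).$$
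*Moreover,*
$$\frac cN\sum_j\min\{(u_j-\rho(Y_j))^2,1\}\le\mathcal B(T)\le\frac CN\sum_j(u_j-\rho(Y_j))^2.\tag{1}$$

*Proof.* Sum the identity $\rho\,\phi(u/\rho)=u\log u-uh-u+\rho$ over the targets, using $\sum_ju_j=N$ and the row sums of $T$. The bounds follow from $(\sqrt u-1)^2\le\phi(u)\le(u-1)^2$. □

**Lemma A.2.** *Let $k=o(N)$ and $k\ge c_0\log N$ with $c_0>0$.*

*(a) There are constants $0<a<1<K$ such that the following event $\mathcal G$ holds whp. For all $x\in\mathcal M$, the set $\mathcal N(x)$ contains every target in $\bar B(x,ar)$ and lies in $B(x,Kr)$. On $\mathcal G$, every plan has $|\mathcal D(T)|\le Cr$.*

*(b) If $k/\log N\to\infty$, the two radii may be replaced by $(1-o(1))R(x)$ and $(1+o(1))R(x)$. In this case $\min_T\mathcal D(T)\ge-(\Gamma+o_P(1))r$.*

*Proof.* The number of targets in $B(x,s)$ is binomial with mean $N\omega_df(x)s^d(1+O(s))$. By Chernoff's bounds, it falls on the wrong side of $k$ with probability at most

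- $(Ca^d)^k$ for $s=3ar$,
- $e^{-cK^dk}$ for $s=Kr/3$,
- $e^{-c\delta^2k}$ for $s=(1\pm\delta)R(x)$.

A union bound over a net of mesh $r/\log N$ proves the claims about the radii. The bound on $|\mathcal D|$ follows because $h$ is Lipschitz.

In case (b), $-\mathcal D(T)/r$ is at most the average over the queries $x$ of
$$r^{-1}\sup\{h(x)-h(y):y\in B(x,(1+o(1))R(x))\}.$$
These functions are deterministic and uniformly bounded. They converge to $(\omega_df)^{-1/d}|\nabla h|$ wherever $h$ is differentiable, which is almost everywhere. Dominated convergence and Chebyshev's inequality finish the proof. □

**Lemma A.3.** *Probability densities $u,u'\ge m_0>0$ on $\mathcal M$ or on the unit square satisfy $W_\infty(u,u')\le\|u-u'\|_*/m_0$.*

*Proof.* Let $S$ be closed, let $S^t$ be its closed $t$-neighborhood, and put $g=(1-\operatorname{dist}(\cdot,S)/t)_+$. Then
$$\int_Su-\int_{S^t}u'=\int g(u-u')-\int_{S^t\setminus S}\big(gu+(1-g)u'\big)\le\Big(\frac{\|u-u'\|_*}t-m_0\Big)|S^t\setminus S|.$$
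For $t\ge\|u-u'\|_*/m_0$ this is nonpositive, and Strassen's theorem gives the coupling. □

*Proof of Theorem 3.2.* By (M1), with the stated probability there are maps $\Psi$ and $\hat\Psi$ that carry $p_1$ and $\hat p_1$ to their empirical measures, with displacement at most $\delta=C(\Lambda_N/N)^{1/d}$. An ambient ball of radius $s$ then contains at most $CN(s+\delta)^d$ targets. Choose $c_1$ small, and then take $k/\Lambda_N$ large enough that $\delta\le c_1r/3$. Every target within distance $c_1r$ of a query is then among its $k$ neighbors.

Let $q_t=(1-t)\hat p_1+tp_1$. Lemma A.3 and the $L^1$ Poincaré inequality give $W_\infty(\hat p_1,q_t)\le Ct$. This is at most $c_1r/3$ for $t=cr$ with $c$ small.

Glue the three couplings that lead from the queries to $\hat p_1$, then to $q_t$, and then to $\Psi_\#q_t$. The result lies in $\mathcal F_k$. By data processing and convexity,
$$\epsilon_k\le D_{\rm KL}(\Psi_\#q_t\|\Psi_\#p_1)\le D_{\rm KL}(q_t\|p_1)\le(1-t)\Delta.\qquad\square$$

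### A.3 Two Planar Samples of Unequal Size

Let $D_t$ be the disc of radius $t$ at the center of the unit square.

**Lemma A.4.** *Let $\hat\mu$ and $\nu$ be the empirical probability measures of independent uniform samples in the unit square, of sizes $\hat n\asymp n\to\infty$. Put*
$$s=\beta\,(1/n+1/\hat n)^{1/2}\big(\tfrac12\log n\big)^{3/4}.$$

*(a) For each $p$, $W_\infty(\hat\mu,\nu)\le(1+o(1))s$ with probability $1-O(n^{-p})$.*

*(b) For each $\theta\in(0,1)$ there is $c>0$ such that the following holds whp. Let $\Pi$ be any nonnegative measure on $\operatorname{supp}\hat\mu\times\operatorname{supp}\nu$ with displacement at most $\theta s$. If its first marginal agrees with $\hat\mu$ on $D_{1/3}$, then its second marginal $q\nu$ satisfies $\int_{D_{1/4}}(q-1)^2\,d\nu\ge cs^2$.*

*Proof.* *Gaussian coupling.* Take a $J\times J$ grid with $J=\lfloor\sqrt n/(\log n)^{5/8}\rfloor$, so that $1/J=o(s)$. Let $\hat u$ and $u$ be the cell-averaged densities of $\hat\mu$ and $\nu$. Each cell has expected count of order $(\log n)^{5/4}$. Hence $\hat u,u=1+o(1)$ uniformly, with probability $1-O(n^{-p})$.

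List the cells row by row and identify them with consecutive subintervals of $[0,1]$. Komlós et al. (1975) couple a uniform empirical distribution function $F_n$ with a Brownian bridge $B$ so that $\sup_t|F_n(t)-t-n^{-1/2}B(t)|\le C_p\log n/n$ with probability $1-O(n^{-p})$. Apply this to both samples independently. We obtain a white noise $\xi$ with
$$\hat u-u=(1/n+1/\hat n)^{1/2}\xi_J+\psi,$$
where $\psi$ is constant on cells, has integral zero, and has integral $O(\log n/n)$ over every initial run of cells.

The function $\psi$ is the divergence of the vector field
$$\Big(\int_0^{x_1}\psi(t,x_2)\,dt-x_1\int_0^1\psi(t,x_2)\,dt,\ \ \int_0^{x_2}\!\!\int_0^1\psi(t,t')\,dt\,dt'\Big).$$
This field is $O(J\log n/n)=o(s)$ and has no normal component on the boundary. Thus $\|\psi\|_*=o(s)$.

*Part (a).* By the Sobolev–Poincaré inequality, $\|\xi_J\|_*$ is a supremum of Gaussians of bounded variance. Borell's inequality and (M2) give $\|\hat u-u\|_*\le(1+o(1))s$ with probability $1-O(n^{-p})$. Apply Lemma A.3. Returning from cell averages to points costs $O(1/J)$.

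*A test function for part (b).* Put $b=(\log J)/J$, so that $s=o(b)$. By (M3) and scale invariance, whp there is a closed polygonal curve in $D_{1/5}$ with sides of length at least $b$ whose winding number $g$ and length $P$ satisfy
$$\langle\xi,g\rangle\ge(\beta-o(1))(\log J)^{3/4}P.$$
The Sobolev inequality gives $\|g\|_2\le CP$.

We claim that $\xi$ can be replaced by $\xi_J$ here. Close each side $e=[z,z']$ to a loop $\gamma_e$ as follows. Join each endpoint to the lower left corner of its cell. Join the two corners by a monotone grid path that stays within $O(1/J)$ of $e$ and depends only on the two cells. Then $g-\sum_e\operatorname{wind}(\gamma_e,\cdot)$ is constant on cells.

Let $\mathsf A$ denote cell averaging, and put $X(z,z')=\langle\xi,(1-\mathsf A)\operatorname{wind}(\gamma_e,\cdot)\rangle$. Fix the two cells. Then $X$ has variance at most $C|e|/J$, and moving the endpoints by $\delta$ gives an increment of variance at most $C|e|\delta$. Apply Dudley's bound, Borell's inequality, and a union bound over the $J^4$ pairs of cells. Whp, all segments with $|e|\ge b$ satisfy
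$$|X(z,z')|\le C\sqrt{|e|\log J/J}\le C|e|.$$
So cell averaging changes $\langle\xi,g\rangle$ by $O(P)$. Subtracting the mean changes it by $O_P(1)P$. This proves the claim, and therefore
$$\int g(\hat u-u)\ge(1-o(1))sP.$$

Translate the curve slightly so that it avoids the sample points. The oscillation of $g$ on a cell is at most the number of sides that meet the cell. These numbers sum to at most $CJP$, and so their squares sum to at most $(CJP)^2$. Each cell has mass $O(J^{-2})$. It follows that
$$\int g\,d(\hat\mu-\nu)\ge(1-o(1))sP,\qquad\int g^2\,d\nu\le CP^2.\tag{2}$$

*Part (b).* Let $H_e$ be the set of points within distance $\theta s$ of $e$ that lie to the left of the directed line through $e$. The winding number decreases only when a side is crossed from left to right. Hence $g(x)-g(y)\le\sum_e\mathbf 1_{H_e}(x)$ whenever $|x-y|\le\theta s$.

Since $1/J\ll s\ll|e|$, the cell counts give $\hat\mu(H_e)\le(\theta+o(1))s|e|$. Integrating against $\Pi$ yields
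$$\int g\,d\hat\mu-\int gq\,d\nu\le(\theta+o(1))sP.$$
With (2), this gives $\int g(q-1)\,d\nu\ge(1-\theta-o(1))sP$. The Cauchy–Schwarz inequality completes the proof. □

### A.4 Shifted Cubes and Defect Control

We will use the following facts about small cubes. Take cubes $Q,Q'\subset T_x\mathcal M$ of side $\ell\to0$, within $O(\ell)$ of the origin, with $N\ell^d\ge N^{1/3}$. Put
$$\zeta=\ell+\sqrt{\log N/(N\ell^d)}.$$
Let $\hat n$ count the queries in $\exp_xQ$, and let $n$ count the targets in $\exp_xQ'$. With probability $1-O(N^{-10})$,
$$\hat n=N\hat f(x)\ell^d(1+O(\zeta)),\qquad n=Nf(x)\ell^d(1+O(\zeta)).\tag{3}$$

Given the counts, the points are independent, with densities proportional to $1+O(\ell)$ on the cubes. Transform the coordinates one at a time by their conditional distribution functions. This is the Knothe–Rosenblatt map. It makes the samples exactly uniform and moves each point by $O(\ell^2)$. We call this step *flattening*.

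**Proposition A.5.** *Let $k=o(N)$ and $k/\log N\to\infty$, with $k\ge N^{2/5}$ if $d=1$. Put $\alpha=0$ if $d\ne2$. If $d=2$, assume $\alpha:=\limsup(\kappa\Lambda_N/k)^{1/2}<1$. Then*
$$\epsilon_k\le\Delta_N-(1-\alpha-o_P(1))\,\Gamma r.$$

*Proof.* Fix a small $\delta>0$. By mollification there is a smooth vector field $v$ with
$$r|v(x)|\le(1-\alpha-\delta)R(x),\qquad\int\hat f\,v\cdot\nabla h\le-(1-\alpha-2\delta)\Gamma.$$
The field does not depend on $N$, because $R/r$ does not.

The hypotheses give $Nr^{1+d/2}/\log N\to\infty$. We can therefore take $\ell=\theta_N\sqrt r$, where $\theta_N\ge1/\log N$ tends to zero so slowly that $r=o(\ell)$ and $\zeta^2=o(r)$. Then $N\ell^d\ge N^{1/3}$ for large $N$.

*One pair of cubes.* For a point $x$ and an orthonormal frame $e$ at $x$, let $Q$ be the centered cube of side $\ell$ in that frame. Let $Q'=Q+rv(x)$. Flatten the queries in $Q$ and the targets in $Q'$, and translate $Q'$ back to $Q$. With probability $1-O(N^{-10})$, the two empirical probability measures are within $(\alpha+o(1))R(x)$ in $W_\infty$:

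- For $d\ge3$, (M1) gives the bound $C(\log N/N)^{1/d}=o(r)$.
- For $d=1$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $C\sqrt{\ell\log N/N}=o(r)$.
- For $d=2$, Lemma A.4(a) gives $(1+o(1))\ell s$. Here $\log n\le\frac12\log(Nk)$, and (3) gives
$$\frac{(\ell s)^2}{R(x)^2}=(1+o(1))\frac{\pi\beta^2}k\Big(1+\frac1{\rho(x)}\Big)\Big(\frac{\log n}2\Big)^{3/2},\tag{4}$$
which is at most $\alpha^2+o(1)$.

By Hoeffding's inequality, with the same probability the sample mean of $h$ in each cube is within $O(\ell\zeta)=o(r)$ of the Lebesgue mean of $h\circ\exp_x$ over that cube.

Call $(x,e)$ *good* if these two estimates and (3) hold. Give the pairs $(x,e)$ the product of volume and Haar probability measure. By Markov's inequality, whp the pairs that are not good have measure at most $N^{-9}$.

For a good pair, the matching above moves the original points by at most $(1-\delta+o(1))R(x)$. By Lemma A.2(b) it uses only edges of $G_k$. Scale it to a matrix $\Pi^{x,e}$ with row sums $1$ on the queries in $Q$ and column sums $\hat n/n=\rho(x)(1+O(\zeta))$ on the targets in $Q'$. We choose this matrix as a function of the two point sets, which makes it measurable in $(x,e)$.

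*Averaging.* Put $\Pi=\ell^{-d}\int_{\rm good}\Pi^{x,e}\,dx\,de$. The average over $e$ of $\mathbf 1\{y\in\exp_xQ'\}$ equals $\chi(|\exp_x^{-1}y-rv(x)|/\ell)$, where $\chi$ is a fixed compactly supported function with $\int_{\mathbb R^d}\chi(|z|)\,dz=1$.

In normal coordinates at $y$, the map $x\mapsto\exp_x^{-1}y-rv(x)$ has Jacobian $1+O(\ell)$ in absolute value. Hence
$$\ell^{-d}\int\mathbf 1\{y\in\exp_xQ'\}\,dx\,de=1+O(\ell),$$
and the same holds for $Q$. So $\Pi$ has row sums $1+O(\ell)$ and column sums $\rho(Y_j)(1+O(\zeta))$. Normalize its rows to obtain $T\in\mathcal F_k$. By (1), $\mathcal B(T)=O(\zeta^2)=o(r)$.

*The drift.* Normalizing the rows changes the drift by $O(\ell r)$. The contribution of $\Pi^{x,e}$ depends only on its marginals. Therefore
$$\mathcal D(T)=\int\hat f(x)\,\ell^{-d}\!\int_Q\big[h(\exp_x(z+rv(x)))-h(\exp_xz)\big]\,dz\,dx\,de+o(r).$$
The inner average, divided by $r$, is bounded. Since $r=o(\ell)$, it converges to $v(x)\cdot\nabla h(x)$ at every Lebesgue point of $\nabla h$. Thus $\mathcal D(T)\le-(1-\alpha-2\delta)\Gamma r+o(r)$. Apply Lemma A.1 and let $\delta\downarrow0$. □

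*Proof of Theorem 3.3.* The upper bound is Proposition A.5 with $\alpha=0$. The lower bound follows from Lemmas A.1 and A.2(b), since $\mathcal B\ge0$. For $d\ge2$ we have $N^{-1/2}=o(r)$, so $\Delta_N-\Delta=o_P(r)$. □

### A.5 The Cost of Local Obstructions

In this subsection and the next, $d\ge3$ and $k=\lceil c_0\log N\rceil$ for a fixed $c_0>0$.

Near $z\in\mathcal M$, use the rescaled coordinates $y\mapsto f(z)^{1/d}r^{-1}\exp_z^{-1}y$. Fix a closed centered ball $\mathbb B\subset\mathbb R^d$, called the *window*. Let $\mu_N^z$ be the counting measure of the queries in the window, divided by $k\rho(z)$. Let $\nu_N^z$ be the counting measure of the targets in the window, divided by $k$.

There is a constant $K'$, independent of the window, such that on $\mathcal G$ and for large $N$, every neighborhood $\mathcal N(x)$ lies within rescaled distance $K'$ of $x$.

**Lemma A.6.** *If $z_N\to z$, then $(\mu_N^{z_N},\nu_N^{z_N})$ satisfies a large deviation principle in the weak topology. The speed is $k$ and the good rate function is $\rho(z)\mathcal H(\mu)+\mathcal H(\nu)$. Here $\mathcal H$ is computed on $\mathbb B$ and is infinite for measures without a density.*

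*Proof.* For continuous $\psi$ on $\mathbb B$,
$$\frac1k\log\mathbb E\,e^{k\int\psi\,d\nu_N}=\frac Nk\log\Big(1+\frac kN\Big(\int_{\mathbb B}(e^\psi-1)+o(1)\Big)\Big)\longrightarrow\int_{\mathbb B}(e^\psi-1).$$
For $\mu_N$ the limit is $\rho(z)\int_{\mathbb B}(e^{\psi/\rho(z)}-1)$, and the two measures are independent. The limits are finite and Gateaux differentiable. Chernoff's bound on the total masses gives exponential tightness. The abstract Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Corollary 4.6.14) therefore applies, and the Legendre transform is the stated rate function. □

**Proposition A.7.** *If $c_0I_d(\rho_-)<1/d$, then $\epsilon_k>\Delta$ whp.*

*Proof.* Choose $I'>I_d(\rho_-)$ with $c_0I'<1/d$. Take an obstruction $(\mu,\nu)$, with sets $A$ and $E$, whose cost $\rho_-\mathcal H(\mu)+\mathcal H(\nu)$ is less than $I'$.

*Making the obstruction strict.* Dilate the sets and the densities by a factor $\lambda>1$ close to $1$. This multiplies all masses and the cost by $\lambda^d$. Let $A'$ and $E'$ be the open $\delta$-neighborhoods of the dilated sets. For small $\delta$,
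$$\nu(B(x,|x-y|-\delta))\ge1+\delta\qquad(x\in A',\ y\in E').\tag{5}$$
Indeed, large balls have large mass, and thin annuli of bounded radius have uniformly small mass.

In the overload case, add to $\mu$ a small multiple of Lebesgue measure on a ball in $A'$. In the starvation case, do the same for $\nu$ in $E'$. The cost stays below $I'$, and (5) persists. Condition 2 of Definition 3.1 now holds strictly for $A'$ and $E'$.

Choose a window whose interior contains the $3K'$-neighborhoods of the bounded sets among $A'$, $E'$ and their complements. Weak convergence to a measure with a density is uniform over balls. Together with the portmanteau theorem, this gives a weak neighborhood $U$ of $(\mu,\nu)$ on which the following hold:

- the total masses are bounded;
- the strict inequality in condition 2 holds with a fixed margin;
- the balls in (5) with $|x-y|\le K'$ have mass greater than $1$.

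*The effect of one window.* Suppose that $\mathcal G$ holds and $(\mu_N^z,\nu_N^z)\in U$. For large $N$, no edge joins a query in $A'$ to a target in $E'$.

In the overload case, the queries in $A'$ send all their mass to targets in $(E')^c$. These targets then have average load at least $\rho(z)+c$. In the starvation case, the targets in $E'$ receive mass only from queries in $(A')^c$, and have average load at most $\rho(z)-c$. In both cases every plan has a target in the window with $|u_j-\rho(Y_j)|\ge c/2$.

*Counting windows.* On a small closed neighborhood of a minimizer of $\rho$ we have $\rho(z)\mathcal H(\mu)+\mathcal H(\nu)<I'$. By Lemma A.6 and compactness, $\Pr((\mu_N^z,\nu_N^z)\in U)\ge N^{-c_0I'}$ uniformly on that neighborhood, for large $N$.

Place $cN/k$ disjoint windows there, and let $X$ count those whose configuration lies in $U$. Then $\mathbb EX\ge cN^{1-c_0I'}/k\gg\sqrt N$. Resampling one point changes $X$ by at most $2$, so $\operatorname{Var}X\le CN$ by the Efron–Stein inequality. Hence $X\ge\mathbb EX/2$ whp. By (1), every plan then satisfies
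$$\mathcal B(T)\ge cN^{-c_0I'}/k\gg r.$$
Since $\mathcal D(T)\ge-Cr$ and $\Delta_N-\Delta=o_P(r)$, Lemma A.1 gives the result. □

### A.6 Reducing Hall's Condition to Local Obstructions

We now aim for loads that are slightly more uniform than $\rho$. Set
$$t=\frac r{\log N},\qquad w=(1-t)\rho+t,\qquad\bar w=\frac1N\sum_jw(Y_j),\qquad w_j=\frac{w(Y_j)}{\bar w}.$$
Then $\sum_jw_j=N$. Add to $\mathcal G$ two conditions that hold whp: $|\bar w-1|\le N^{-2/5}$, and every ball of radius $r$ contains at most $Ck$ points of either sample.

Let $\mathcal Y$ be the set of targets. For a partition $\mathcal Y=S\sqcup E$, define the Hall deficiency
$$F(S)=\#\{i:\mathcal N(\hat Y_i)\subset S\}-\sum_{Y_j\in S}w_j=\sum_{Y_j\in E}w_j-\#\{i:\mathcal N(\hat Y_i)\cap E\ne\emptyset\}.\tag{6}$$

Call two targets *adjacent* if they are within distance $2Kr$. On $\mathcal G$, each $\mathcal N(x)$ is a clique for this relation. The adjacency graph is connected, because the balls $B(Y_j,Kr)$ cover $\mathcal M$.

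A *bond* is a partition $(S,E)$ into two nonempty connected sets, such that each point of $S$ adjacent to $E$ belongs to some $\mathcal N(\hat Y_i)\subset S$. Fix a deterministic maximal $(ar/8)$-separated set $\mathcal Z\subset\mathcal M$.

**Lemma A.8.** *There is a constant $L$ such that, whp, $F(S)\le0$ for every bond whose two sides both have diameter greater than $Lr$.*

*Proof.* We express the sampling noise as a vector field and bound it on groups of net points. We then show that the interface of a large bond splits into such groups.

*The field.* The Green function $G$ of $\mathcal M$ satisfies $|\nabla_xG(x,y)|\le C\operatorname{dist}(x,y)^{1-d}$ (Aubin, 1998, Theorem 4.13). For Lipschitz $g$, the integral $\int\nabla_xG(x,y)\cdot\nabla g(x)\,dx$ equals $g(y)$ minus the mean of $g$. Define
$$V_1=\sum_i\nabla_xG(\cdot,\hat Y_i),\qquad V_2=\sum_jw(Y_j)\nabla_xG(\cdot,Y_j),\qquad V=V_1-V_2/\bar w.$$
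The total masses agree, so
$$\sum_ig(\hat Y_i)-\sum_jw_jg(Y_j)=\int V\cdot\nabla g.\tag{7}$$

For $Z\subset\mathcal Z$, put
$$\|V\|_Z=\frac1{ar}\sum_{z\in Z}\int_{B(z,4Kr)}|V|,\qquad n(Z)=\sum_{z\in Z}\#\{i:\hat Y_i\in B(z,ar/16)\}.$$
Both quantities are additive in $Z$. The balls in the second sum are disjoint.

*Concentration.* Fix $Z$ with $|Z|=q$. By Chernoff's bound, $n(Z)\ge c_1kq$ except with probability $e^{-ckq}$.

The balls $B(z,4Kr)$ have bounded overlap, and their union $\Omega$ has volume at most $Cqr^d$. Hence $b(y):=\|\nabla_xG(\cdot,y)\|_Z\le Cr^{-1}|\Omega|^{1/d}\le Cq^{1/d}$. For $d\ge3$, the convolution of two kernels of size $\operatorname{dist}^{1-d}$ is at most $C\operatorname{dist}^{2-d}$. Therefore
$$N\int b^2\le\frac{CN}{r^2}\iint_{\Omega^2}\operatorname{dist}(x,x')^{2-d}\le\frac{CN}{r^2}|\Omega|^{1+2/d}\le Ckq^{1+2/d}.$$

Let $l\in\{1,2\}$. Split the kernel at distance $N^{-1/d}$, and bound the near part in $L^1$ and the far part in $L^2$. This gives $\mathbb E|V_l(x)-\mathbb EV_l(x)|\le CN^{1-1/d}$. Hence
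$$\mathbb E\|V_l-\mathbb EV_l\|_Z\le Cqk^{1-1/d}=o(kq).$$

We use Bernstein's inequality for norms (Yurinskii, 1976). For independent random vectors $X_i$ of norm at most $b_0$, the norm of their sum exceeds its mean by $s$ with probability at most $\exp(-cs^2/(\sum_i\mathbb E\|X_i\|^2+b_0s))$. It gives
$$\Pr\big(\|V_l-\mathbb EV_l\|_Z>c_1kq/20\big)\le\exp(-ckq^{1-2/d}).$$
On $\mathcal G$, we also have $|\mathbb EV_1-(\mathbb EV_2)/\bar w|\le CN(t+N^{-2/5})=o(Nr)$ uniformly. This term contributes $o(kq)$ to $\|V\|_Z$.

None of these constants depends on $Z$. Since $d\ge3$, there is a constant $q_0$ such that the failure probabilities are at most $N^{-2}$ whenever $q\ge q_0$. Set $L=30Kq_0$. There are $O(N)$ subsets of $\mathcal Z$ of diameter at most $2Lr$. Thus, whp,
$$\|V\|_Z\le n(Z)/4\quad\text{for all }Z\subset\mathcal Z\text{ with }|Z|\ge q_0\text{ and }\operatorname{diam}Z\le2Lr.\tag{8}$$

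*The interface of a bond.* Assume $\mathcal G$ and (8), and let $(S,E)$ be a bond as in the statement. Define
$$A=\{x\in\mathcal M:\mathcal N(x)\subset S\},\qquad g=\Big(1-\frac{\operatorname{dist}(\cdot,A)}{ar}\Big)_+,\qquad Z=\{z\in\mathcal Z:|g(z)-\tfrac12|\le\tfrac18\}.$$
Then $g=1$ on $A$ and $g=0$ on $E$. Every point of $S$ is within $Kr$ of $A$. Indeed, a point not adjacent to $E$ lies in $A$, and the definition of a bond covers the other points.

Call $x$ an *interface point* if it is within $2Kr$ of both $S$ and $E$. For such $x$, the function $g$ takes the values $0$ and $1$ on $\bar B(x,3Kr)$, and hence also the value $\frac12$. So $x$ is within $4Kr$ of $Z$.

Every point with $0<g<1$ is an interface point, and $\nabla g=0$ almost everywhere outside $\{0<g<1\}$. Moreover, $\frac14\le g<1$ on $B(z,ar/16)$ for $z\in Z$. Using (7), we obtain
$$F(S)\le\int V\cdot\nabla g-\sum_{\hat Y_i\notin A}g(\hat Y_i)\le\|V\|_Z-n(Z)/4.\tag{9}$$

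*Grouping.* Let $z\in Z$ and $2Kr<s\le Lr/3$. Each of $S$ and $E$ is connected, comes within $2Kr$ of $z$, and has a point farther than $Lr/2$ from $z$. Each therefore comes within $Kr$ of the sphere $\partial B(z,s)$. This sphere is connected and is covered by the closed $Kr$-neighborhoods of $S$ and $E$. So it contains an interface point.

The radii $s=10Kr,20Kr,\dots,10q_0Kr$ now give $q_0$ distinct points of $Z$ in $B(z,Lr/2)$.

Take a maximal $Lr$-separated subset of $Z$, and assign each point of $Z$ to a nearest member of it. Each resulting group has at least $q_0$ points and diameter at most $2Lr$. Summing (8) over the groups shows that the right side of (9) is nonpositive. □

Call $z\in\mathcal Z$ *bad* if some partition $(S,E)$ with $F(S)>0$ has one of its sides contained in $B(z,(L+1)r)$.

**Lemma A.9.** *Uniformly in $z\in\mathcal Z$, $\Pr(\{z\text{ is bad}\}\cap\mathcal G)\le\exp(-k(I_d(\rho_-)-o(1)))$.*

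*Proof.* By compactness, it suffices to treat sequences $z_N\to z$. Choose $L'$ so that the small side lies in $B(0,L')$ in rescaled coordinates. Use the window of radius $L'+4K'$.

Let $\mathcal S_N$ be the set of values taken by $(\mu_N,\nu_N)$ on the event in question. Apply the large deviation upper bound to the decreasing closed sets $\overline{\bigcup_{N\ge n}\mathcal S_N}$. Since the rate function is good, its infima over these sets converge to its infimum over their intersection. That intersection consists of the subsequential limits of points of $\mathcal S_N$.

Since $I_d(\rho(z))\ge I_d(\rho_-)$, it remains to prove the following. Every such limit $(\mu,\nu)$ of finite rate, extended by Lebesgue measure outside $\mathbb B$, is an obstruction.

Pass to a subsequence along which the small side is always $S$ or always $E$. Let $A_N$ be the set of rescaled queries in the window whose neighborhoods lie in $S$. Let $E_N$ be the set of rescaled points of $E$ in the window.

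- If $S$ is small, then $A_N$ is nonempty and lies in $B(0,L'+K')$. Add $\partial\mathbb B$ to $E_N$.
- If $E$ is small, then $E_N$ is nonempty and lies in $B(0,L')$. Add $\partial\mathbb B$ to $A_N$.

Pass to Hausdorff limits $A_\infty$ and $E_\infty$. Add $\mathbb B^c$ to the one that contains $\partial\mathbb B$.

On the window, $w_j=(1+o(1))\rho(z)$. So (6) and $F(S)>0$ give, in the two cases respectively,
$$\mu_N(A_N)+\nu_N(E_N)\ge\nu_N(\mathbb B)-o(1),\qquad\mu_N(A_N)+\nu_N(E_N)\ge\mu_N(\mathbb B)-o(1).$$
The total masses converge. Masses of compact sets are upper semicontinuous under joint weak and Hausdorff convergence. This gives overload in the first case and starvation in the second.

To check condition 1, take $x\in A_\infty$ and $y\in E_\infty$. One of them lies in $\bar B(0,L'+K')$.

If $|x-y|\le K'$, they are limits of a query $x_N$ and a target $y_N\notin\mathcal N(x_N)$. At least $k$ targets lie within $(1+o(1))|x_N-y_N|$ of $x_N$, and all of these are in the window. Hence $\nu(\bar B(x,|x-y|))\ge1$.

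If $|x-y|>K'$, then $B(x,|x-y|)$ contains a ball of radius $K'$ inside the window, either centered at $x$ or internally tangent at $y$. On $\mathcal G$ every such ball holds at least $k$ targets, so its closure has $\nu$-mass at least $1$.

Spheres are $\nu$-null, so condition 1 holds in both cases. □

**Proposition A.10.** *If $c_0I_d(\rho_-)>1/d$, then $\epsilon_k<\Delta$ whp.*

*Proof.* Let $S^*$ maximize $F$, and write $F^*=F(S^*)\ge0$. We first bound $F^*$, and may assume it is positive.

*Decomposition into bonds.* Since all $w_j>0$, the set $S^*$ is a union of neighborhoods $\mathcal N(\hat Y_i)$. Neighborhoods are cliques, so the same is true of each component $S'$ of $S^*$. The first form of (6) gives $F^*=\sum_{S'}F(S')$. The second form gives
$$F(S')=\sum_EF(\mathcal Y\setminus E),$$
where $E$ runs over the components of $\mathcal Y\setminus S'$.

Each pair $(\mathcal Y\setminus E,E)$ is a bond. Its first side is connected, because every other component of $\mathcal Y\setminus S'$ is adjacent to $S'$. The points of that side adjacent to $E$ lie in $S'$, which is a union of neighborhoods.

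An adjacent pair separated by this bond has one endpoint in $S'$ and the other in $E\setminus S^*$, so it determines both $S'$ and $E$. Thus different terms of the double sum separate disjoint, nonempty sets of adjacent pairs.

*Bounding the deficiency.* By Lemma A.8, whp each bond with $F>0$ has a side inside $B(z,(L+1)r)$ for some bad $z$. On $\mathcal G$, such a bond has $F\le Ck$ by (6). Only $Ck^2$ adjacent pairs have an endpoint in that ball. Therefore
$$F^*\le Ck^3\,\#\{z\in\mathcal Z:z\text{ is bad}\}.$$
By Lemma A.9 and Markov's inequality, there is $\delta>0$ such that $F^*\le N^{1-1/d-\delta}$ whp.

*The plan.* By the max-flow min-cut theorem, $G_k$ supports a nonnegative matrix with row sums at most $1$, column sums at most $w_j$, and total mass $N-F^*$. Complete its rows arbitrarily along edges and divide by $N$. The loads of the resulting plan satisfy $\sum_j|u_j-w_j|\le2F^*$.

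The $w_j$ are bounded above and below, and $0\le u_j\le N$. By convexity, $\phi(u_j)\le\phi(w_j)+C|u_j-w_j|\log N$. Convexity also gives $\int\phi(w)\,dp_1\le(1-t)\Delta$. Hence
$$\epsilon_k\le(1-t)\Delta+O_P(N^{-1/2})+CN^{-1/d-\delta}\log N.$$
Both error terms are $o_P(t)$, since $t\ge N^{-1/d}/\log N$ and $d\ge3$. □

### A.7 Main Threshold Theorem

*Proof of Theorem 3.4.* By monotonicity of the defect, $k_\star\le k$ if and only if $\epsilon_k<\Delta$.

*(i)* If $I_d(\rho_-)$ were zero, Proposition A.7 would apply for every $c_0$, contradicting Theorem 3.2. So $I_d(\rho_-)>0$. Propositions A.7 and A.10 then give the limit.

*(ii)* Let $k=\lceil c_0(\log N)^{3/2}\rceil$, so that $\Delta_N-\Delta=o_P(r)$. If $c_0>\kappa$, Proposition A.5 gives $\epsilon_k<\Delta$ whp.

Suppose $0<c_0<\kappa$, and put $\ell=N^{-1/4}/\log N$. In a small fixed neighborhood of a minimizer of $\rho$, place $c\ell^{-2}$ disjoint sets $\exp_xQ$, where each $Q$ is a centered square of side $\ell$. Flatten both samples in each square. This moves points by $O(\ell^2)=o(r)$.

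Here $\log n=(\frac12+o(1))\log N$. If the neighborhood is small enough, (4) and Lemma A.2(b) give a fixed $\theta<1$ such that, after rescaling to the unit square, all edges have length at most $\theta s$.

For each square, (3) and the event of Lemma A.4(b) hold with probability $1-o(1)$, uniformly over the squares. By Markov's inequality, whp they hold for at least half of the squares.

Take such a square and any $T\in\mathcal F_k$. Let $\Pi$ be the restriction of $NT/\hat n$ to pairs inside the square. Since $r=o(\ell)$, its first marginal agrees with $\hat\mu$ on $D_{1/3}$. Its second marginal has density $nu_j/\hat n$ on $D_{1/4}$. Lemma A.4(b) gives, summing over the targets in the square,
$$\sum_j(u_j-\hat n/n)^2\ge cns^2\ge c(\log N)^{3/2}.$$
On the other hand, (3) gives
$$\sum_j(\hat n/n-\rho(Y_j))^2\le Cn\zeta^2\le C\log N.$$
So $\sum_j(u_j-\rho(Y_j))^2\ge1$ for large $N$. By (1), the square contributes at least $c/N$ to $\mathcal B(T)$. Summing over the squares,
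$$\mathcal B(T)\ge\frac c{N\ell^2}=cN^{-1/2}(\log N)^2\gg r.$$
Lemmas A.1 and A.2(a) now give $\epsilon_k>\Delta$ whp.

*(iii)* Let $k=\lfloor t\sqrt N\rfloor$ with $t>0$. By Theorem 3.3, $\sqrt N(\epsilon_k-\Delta)$ converges in law to $\sigma Z-\Gamma t$. Hence $\Pr(k_\star\le t\sqrt N)\to\Pr(\sigma Z<\Gamma t)$ for every $t>0$, which is the claim. □

### A.8 The Constant in High Dimension

*Proof of Proposition 3.5.* We already know that $I_d(t)\le t$. For each $d$, take any obstruction of cost at most $t$, so that $\mathcal H(\mu)\le1$ and $\mathcal H(\nu)\le t$. It suffices to show that $\liminf_{d\to\infty}\mathcal H(\mu)\ge1$.

For any set $S$ of finite positive volume, Jensen's inequality gives
$$\mathcal H(\mu)\ge|S|\,\phi\big(\mu(S)/|S|\big)\ge\big(\sqrt{\mu(S)}-\sqrt{|S|}\big)^2,\tag{10}$$
and the same holds for $\nu$. Since $\phi$ is superlinear, sets of volume $o(1)$ have $\mu$-mass and $\nu$-mass $o(1)$, uniformly in $d$. In particular, sets of $\nu$-mass at least $1$ have volume at least some $v_0=v_0(t)>0$.

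*The bounded set is small.* Let $S$ be the bounded one of $A$ and $E$, and let $S'$ be the complement of the other. By condition 1, $S'$ contains the Minkowski sum of $S$ and an open centered ball of volume $v_0$. The Brunn–Minkowski inequality gives
$$\sqrt{|S'|}-\sqrt{|S|}\ge(2^{d/2}-1)\sqrt{\min(|S|,v_0)}.$$
By condition 2 and (10), the left side is at most $1+\sqrt t$. Hence $|S|\to0$.

Overload would require $\mu(A)\ge\nu(E^c)\ge1$, so it is impossible for large $d$. We are therefore in the starvation case, and $\mu(A^c)\le\nu(E)=o(1)$.

*A ball is nearly empty of queries.* Translate so that $0\in E$. Fix $\delta\in(0,1)$, and let $U$ be the centered ball of volume $1-\delta$, with radius $s$. For $x\in U\cap A$, condition 1 gives $\nu(x+U)\ge1$. Write $v=d\nu/dx$ and $\chi=\mathbf 1_{U\cap A}*\mathbf 1_U$. Integrating over $x\in U\cap A$ gives
$$\delta\,|U\cap A|\le\int\chi\,(v-1).$$

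We have $0\le\chi\le1$ and $\int\chi\le1$. Also
$$\chi(z)\le|U\cap(z+U)|\le\Big(1-\frac{|z|^2}{4s^2}\Big)_+^{d/2}.$$
Splitting at $|z|=s/2$ gives $\int\chi^2\le2^{-d}+(15/16)^{d/2}\to0$.

For $\lambda>0$, Young's inequality gives
$$\lambda\chi(v-1)\le\phi(v)+e^{\lambda\chi}-1-\lambda\chi\le\phi(v)+e^\lambda\chi^2.$$
So $\limsup_d\delta|U\cap A|\le t/\lambda$ for every $\lambda$, and $|U\cap A|\to0$.

The set $U\setminus A$ thus has volume $1-\delta-o(1)$ and $\mu$-mass $o(1)$. By (10), $\liminf_d\mathcal H(\mu)\ge1-\delta$. Let $\delta\downarrow0$. □
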